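# Risk of Collision in Vehicle Platooning with Limited Communication: Sharp Limits in Range and Number of Neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the time-delayed platoon of Somarakis, Ghaedsharaf and Motee, the risk of collision is minimized by all-to-all communication. We determine what is lost when each of $n$ vehicles has at most $m$ neighbors, all within $r$ positions of it. We optimize over all undirected graphs with nonnegative gains that stabilize the platoon under a uniform positive delay. For $6\le m\le n-2$, the best worst-pair variance in steady state exceeds the all-to-all limit by an amount of exact order $n/r^4+1/m^3$. A range much larger than $n^{1/4}$ and an unbounded number of neighbors are thus necessary and sufficient to approach that limit. When $r/n\to0$ and the range term dominates, we obtain the exact asymptotic constant. For failure probabilities below $1/2$ and $n,m\to\infty$, we also find the sharp asymptotics, uniformly in $r$, of the least spacing at which no pair collides at a given steady-state instant.

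## I. Introduction

A platoon holds its formation by exchanging positions and velocities over a network. Noise disturbs the distances between vehicles, and time-delay caps the gains that can be used to restore them. Somarakis, Ghaedsharaf and Motee [1] measure the consequences by the value-at-risk of two events, collision and detachment. They prove that the variance of every inter-vehicle distance is at least $(\sigma^*)^2\approx8.10\,g^2\tau^3$, where $g$ is the noise magnitude and $\tau$ the delay. A suitably weighted complete graph attains this limit.

However, detachment is a danger in [1] because radios have finite range, and a platoon with such radios cannot implement the complete graph. This raises the question of the present paper. *How far, and with how many others, must a vehicle communicate for the platoon to be as safe as the delay permits, and what is the best achievable risk with less?*

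*Related Literature:* Stability of the model was studied in [2]. The analysis of [1] has been extended to cascading collisions [3] and to entropic value-at-risk [4]. These works give formulas for a prescribed graph and bounds in terms of its spectrum or the delay. They do not optimize under a constraint on range or degree.

The closest work on locality is that of Bamieh, Jovanović, Mitra and Patterson [5], extended to dynamic feedback in [6]. It treats spatially invariant, delay-free networks with a fixed neighborhood. With relative feedback, the local error grows linearly with size in dimension one and is bounded in dimension three. The order $n/r^4$ for a homogeneous ring with fixed total gain can be read from the Fourier formulas of [5], and our construction uses their observation about dimension three.

Heterogeneous nearest-neighbor gains are optimized in [7]. Robustness of prescribed longer-range topologies is studied in [8], [9]. Neighborhoods of size $n^{2/3}$ arise in [10], [11] for integral control and for high-order stability. In [12], the delay itself grows with the number of links.

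*Our Contributions:* We prove lower bounds that hold for every stabilizing weighted graph, with no spatial invariance, and we construct graphs that match them. Section IV gives a series for the variance function of [1]. Section V establishes the limits imposed by range and by degree, and Section VI gives the construction. Section VII combines them into the law $n/r^4+1/m^3$, with the exact constant for the range term. Section VIII treats the event that some pair collides, which [1] estimates by the Boole–Fréchet inequalities. Proofs are in the Appendix.

## II. Preliminaries

For symmetric matrices, $\preceq$ is the positive semidefinite order. We write $P=I_n-\frac1n\mathbf 1\mathbf 1^T$. The $(n-1)\times n$ matrix $D$ is defined by $(Dx)_i=x_{i+1}-x_i$.

*Algebraic Graph Theory:* Graphs have vertex set $\{1,\dots,n\}$ and weights $k_{ij}=k_{ji}\ge0$, and are connected. The Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ and orthonormal eigenvectors $q_j$. For a function $F$ we put $F(L)=\sum_{j\ge2}F(\lambda_j)q_jq_j^T$. The *range* of a graph is the largest $|i-j|$ with $k_{ij}>0$. Its *degree* is the largest number of neighbors of a vertex.

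*Probability Theory:* The standard normal distribution function is $\Phi$. The standard Brownian bridge on $[0,1]$ is $W$, and $\mathbb P(\max W>x)=e^{-2x^2}$ for $x\ge0$. For a random vector $y$, let
$$Q_\varepsilon(y)=\inf\{t:\ \mathbb P(\max_i y_i>t)\le\varepsilon\}.$$
We use Ehrhard's inequality [14]: if $\gamma$ is a nondegenerate Gaussian measure, $K_1,K_2$ are convex and $0<t<1$, then
$$\Phi^{-1}\big(\gamma(tK_1+(1-t)K_2)\big)\ge t\,\Phi^{-1}(\gamma(K_1))+(1-t)\,\Phi^{-1}(\gamma(K_2)).$$

## III. Problem Formulation

The closed-loop platoon of [1] is
$$d\mathbf x_t=\mathbf v_t\,dt,\qquad d\mathbf v_t=-L\mathbf v_{t-\tau}\,dt-\beta L(\mathbf x_{t-\tau}-\mathbf d)\,dt+g\,d\boldsymbol\xi_t .$$
Here $\tau>0$, $g\ne0$, $\beta>0$, $\mathbf d=(d,2d,\dots,nd)^T$, and $\boldsymbol\xi$ is a standard Brownian motion in $\mathbb R^n$.

A *design* is a graph together with a value of $\beta$ for which the noise-free system converges to a platoon. For $1\le r\le n-1$, let $\mathcal D(n,r,m)$ be the set of designs with range at most $r$ and degree at most $m$. The degree constraint is void when $m\ge2r$.

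Let $y_i=d-(\bar x^{(i+1)}-\bar x^{(i)})$ be the steady-state compression of the $i$th gap. The vector $y$ is centered Gaussian, and its law does not depend on $d$. Write $\Sigma$ for its covariance and $\sigma_i^2=\Sigma_{ii}$.

The collision risk of [1] is the infimum of those $\delta>0$ for which a gap falls below $d/(\delta+c)$ with probability less than $\varepsilon$, where $c\ge1$ is fixed. For $\varepsilon<1/2$ it equals $\mathsf R(\Phi^{-1}(1-\varepsilon)\sigma_i)$ by [1, Theorem 3], where
$$\mathsf R(x)=\max\Big\{0,\frac d{d-x}-c\Big\}\ \ \text{for } x<d,\qquad \mathsf R(x)=\infty\ \ \text{for } x\ge d .$$
For the union of all $n-1$ collision events, with a common level $\delta$, the same definition gives $\mathsf R(Q_\varepsilon(y))$. In particular, $Q_\varepsilon(y)$ is the least spacing $d$ at which all gaps are nonnegative with probability $1-\varepsilon$. Since $y$ and $-y$ have the same law, the detachment risks are nondecreasing functions of the same two quantities.

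The *problem* is therefore to determine
$$V(n,r,m)=\inf_{\mathcal D(n,r,m)}\max_i\sigma_i^2,\qquad M_\varepsilon(n,r,m)=\inf_{\mathcal D(n,r,m)}Q_\varepsilon(y).$$
Throughout, $\rho=n/r^4$.

## IV. Stability and Solution Statistics

For $s_2\in(0,1)$, let $\alpha_k$ be the solution of $\alpha\cot\alpha=s_2$ in $(k\pi,k\pi+\pi/2)$, for $k\ge0$. Put $\vartheta=\vartheta(s_2)=\alpha_0\sin\alpha_0<\pi/2$.

We take two facts from [1]. First, by [1, Theorem 1 and its proof], the platoon converges if and only if $\beta\tau<1$ and $\lambda_n\tau<\vartheta(\beta\tau)$. For $0<s<\vartheta(s_2)$, all zeros of $z^2+s(s_2+z)e^{-z}$ have negative real part. Second, by [1, Lemma 1 and the proof of Theorem 2] (see also [3, Lemma 1]),
$$\Sigma=g^2\tau^3\,D\,F(\tau L)\,D^T,\tag{1}$$
where, with $s_2=\beta\tau$,
$$F(s)=\frac1{2\pi}\int_{\mathbb R}\frac{d\omega}{(ss_2-\omega^2\cos\omega)^2+\omega^2(s-\omega\sin\omega)^2}.$$
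In the notation of [1], $F(s)=f(s,s_2)/2\pi$. The next lemma evaluates this integral. Its proof is a variant of the contour method of Walton and Marshall [13].

**Lemma 1.** *Let $\nu=1/(2s_2(1-s_2))$, $\mu_k=\alpha_k\sin\alpha_k$ and $p_k=1/(\alpha_k^2+s_2^2-s_2)$. For $0<s<\vartheta$,*
$$F(s)=\frac{\nu}{s^2}+\sum_{k\ge0}\frac{p_k}{s(\mu_k-s)}.\tag{2}$$
*Moreover $F(s)\ge\nu/s^2$ and $F''(s)\ge6\nu/\vartheta^4$. The unique minimizer $s^*=s^*(s_2)$ of $F$ lies in $(\vartheta/2,\vartheta)$.*

Our results are expressed through
$$A(s_2)=2F(s^*),\qquad B(s_2)=\frac{4\nu}{\vartheta^2}=\frac{2}{s_2(1-s_2)\vartheta(s_2)^2},$$
$$\Psi(\rho)=\min_{0<s_2<1}\{A(s_2)+\rho B(s_2)\}.$$
The limit of [1] is $(\sigma^*)^2=g^2\tau^3\Psi(0)$.

**Lemma 2.** *The functions $s^*$, $A$ and $B$ are continuous, and $3<B\le2A$. There is a compact interval $I\subset(0,1)$ that contains a minimizer of $aA+bB$ and a minimizer of $a\sqrt A+b\sqrt B$, for all $a,b\ge0$. The function $\Psi$ is concave, with slopes between $3$ and an absolute constant.*

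Numerically, $\Psi(0)\approx8.10$, and the slope of $\Psi$ decreases from about $5.95$ to about $5.45$. No proof uses these values.

## V. Fundamental Limits

In this section $A$ and $B$ are evaluated at $s_2=\beta\tau$.

**Theorem 1.** *Every design of range at most $r$ satisfies, for each integer $1\le N\le n-1$,*
$$\max_i\sigma_i^2\ \ge\ g^2\tau^3\Big[\Big(1-\frac2{r^2N}\Big)A+\frac{1-N/n}{(1+2r/N)^2}\,\rho B\Big].\tag{3}$$
*Consequently, for $n\ge4r$ and an absolute constant $C$,*
$$\max_i\sigma_i^2\ \ge\ g^2\tau^3\Big[\Psi(\rho)-C\rho\sqrt{r/n}\Big].\tag{4}$$

The mechanism is as follows. The random forces on the two halves of the platoon differ by an amount of order $\sqrt n$, which the links in the middle must carry. Stability caps the stiffness of those links at about $\vartheta r^2/(4\tau)$, however the gains are distributed.

**Theorem 2.** *Every design of degree at most $m\le n-2$ satisfies*
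$$\frac1{n-1}\sum_i\sigma_i^2\ \ge\ g^2\tau^3\Big[A+\frac{3B}{16(m+1)^3}\Big].$$

## VI. Communication Topologies That Attain the Limits

Fix $s_2=\beta\tau\in I$ and $m\ge6$. Let $\eta\in(0,1/10]$ be so small that $s^*\le\bar s:=(1-\eta)\vartheta$ throughout $I$. Put
$$w=\max\{1,\lfloor\min(m/10,\eta r)\rfloor\},\qquad R=r-w+1,\qquad \ell=\lceil\sqrt{wR}\,\rceil .$$
Using the Fejér kernel $\phi$, define
$$\phi(\theta)=\Big(\frac{\sin(w\theta/2)}{w\sin(\theta/2)}\Big)^2,\qquad \Gamma(\theta)=(1-2\eta)\sin^2\frac{R\theta}2+\eta\sin^2\frac{\ell\theta}2+\eta\sin^2\frac\theta2,$$
$$\lambda(\theta)=s^*\big(1-\phi(\theta)\big)+\bar s\,\phi(\theta)\Gamma(\theta).\tag{5}$$
We show in the Appendix that $\lambda(\theta)=\sum_{j=1}^rk_j(2-2\cos j\theta)$ with $k_j\ge0$. Vehicles $j$ positions apart are linked with gain $k_j/\tau$. Links that would leave the platoon are reflected back at its ends.

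Each vehicle thus talks to three groups on either side, near distances $1$, $\ell$ and $R$. For $w=1$ it has at most six neighbors, and away from the ends these are at distances $1$, $\lceil\sqrt r\rceil$ and $r$. The graph then resembles a three-dimensional lattice coiled along the road.

**Theorem 3.** *For every $\delta>0$ there is a constant $C_\delta$ with the following property. For all $s_2\in I$, $1\le r\le n-1$ and $m\ge6$, some design in $\mathcal D(n,r,m)$ with $\beta\tau=s_2$ satisfies*
$$\frac{\Sigma}{g^2\tau^3}\ \preceq\ \frac A2DD^T+(1+\delta)\frac{4B}{r^4}(DD^T)^{-1}+E,\tag{6}$$
*where $E\succeq0$ and $\max_iE_{ii}\le C_\delta(m^{-3}+r^{-3})$. One may use (5), with $r$ replaced by $\min\{r,\lfloor\sqrt{nm}\rfloor\}$.*

The first term of (6) is the covariance of the gaps between independently perturbed vehicles. The second is that of a Brownian bridge along the platoon, because
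$$(DD^T)^{-1}_{ij}=\frac{i(n-j)}n=n\operatorname{Cov}(W_{i/n},W_{j/n})\qquad(i\le j).\tag{7}$$

## VII. Risk of Single Systemic Events

**Theorem 4.** *(a) There is an absolute constant $C$ such that, for all $1\le r\le n-1$ and $6\le m\le n-2$,*
$$\frac1C\Big(\frac n{r^4}+\frac1{m^3}\Big)\le\frac{V(n,r,m)-(\sigma^*)^2}{g^2\tau^3}\le C\Big(\frac n{r^4}+\frac1{m^3}\Big).$$
*(b) If $m\ge6$, $n/r\to\infty$ and $m^3\rho\to\infty$, then*
$$V(n,r,m)=g^2\tau^3\big[\Psi(\rho)+o(\rho)\big].$$

The error in (b) is small compared with the excess over $(\sigma^*)^2$, even when that excess tends to zero. If the degree is unconstrained, take $m=\max\{6,2r\}$. The last hypothesis of (b) then follows from $n/r\to\infty$.

By (a), the limit of [1] is approached exactly when $r/n^{1/4}\to\infty$ and $m\to\infty$. To come within a prescribed percentage of it, a range of $C'n^{1/4}$ and a number of neighbors independent of $n$ suffice.

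Below the fourth-root scale, that is, when $\rho\to\infty$, part (b) gives
$$V\sim(\min B)\,g^2\tau^3\,\frac n{r^4}\approx5.45\,g^2\tau^3\,\frac n{r^4}.$$
This includes every fixed $r$. In this regime six neighbors are asymptotically as good as any number.

## VIII. Risk of Multiple Systemic Events

We first record a consequence of Ehrhard's inequality that lets us compare joint risks through covariances.

**Lemma 3.** *Let $y,y'$ be centered Gaussian vectors with $0\prec\operatorname{Cov}y\preceq\operatorname{Cov}y'$. If $\mathbb P(\max_i y_i'\le t)>1/2$, then $\mathbb P(\max_iy_i\le t)\ge\mathbb P(\max_iy_i'\le t)$. In particular, $Q_\varepsilon(y)\le Q_\varepsilon(y')$ for $\varepsilon<1/2$.*

**Theorem 5.** *Fix $\varepsilon\in(0,1/2)$. As $n,m\to\infty$, uniformly in $1\le r\le n-1$,*
$$M_\varepsilon(n,r,m)=(1+o(1))\,|g|\tau^{3/2}\min_{0<s_2<1}\Big\{\sqrt{2A(s_2)\log n}+\sqrt{2B(s_2)\,\rho\log(1/\varepsilon)}\Big\}.$$

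The first term is the largest local fluctuation, and the second is the largest compression of the bridge. They add because the bridge stays near its maximum over a macroscopic number of vehicles.

The all-to-all spacing $\sigma^*\sqrt{2\log n}$ is recovered to first order exactly when $r/(n/\log n)^{1/4}\to\infty$. When instead $\rho/\log n\to\infty$, we get $M_\varepsilon\sim\sqrt{2V\log(1/\varepsilon)}$. Protecting all pairs then costs only a constant factor more than protecting the worst pair. Boole's inequality with $\varepsilon$ divided equally would ask for a spacing of about $\sqrt{2V\log n}$.

**Remark 1.** Theorem 5 fails for $\varepsilon>1/2$. Let $u$ be the unit vector with entries proportional to $j-(n+1)/2$, so that $u_ju_l<3/n$. For $\frac34\vartheta<s<\vartheta$, the matrix
$$\tau L=\tfrac34\vartheta P+(s-\tfrac34\vartheta)uu^T$$
has negative off-diagonal entries and defines a design. The mode $u$ changes all gaps equally, and its variance diverges as $s\uparrow\vartheta$. Hence $\mathbb P(\max_iy_i>t)\to1/2$ for every $t$, and $M_\varepsilon(n,n-1,n-1)=-\infty$.

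## IX. Discussion

Range and degree contribute separately to the best achievable variance. A short range permits a slow compression of the whole platoon, while a small degree leaves excess local fluctuation. Both effects can be made small with far fewer links than the complete graph has.

We have found the exact constant of the range term, but only the order of the degree term. As in [1], links are undirected, the delay does not depend on link length, and risk refers to one instant in steady state. Directed links and collisions over a time interval are not covered.

## Appendix: Proofs

By (1) we may assume $\tau=|g|=1$. Then $s_2=\beta$ and $0\preceq L\preceq\vartheta I_n$.

### Proof of Lemma 1

Put
$$\Delta(\omega)=-\omega^2+s(\beta+\mathrm i\omega)e^{-\mathrm i\omega},\qquad J(\omega)=\omega\cos\omega-\beta\sin\omega .$$
The integrand defining $F$ is $|\Delta|^{-2}$. On the real line $\operatorname{Im}\Delta=sJ$, so $\operatorname{Im}(J\Delta)^{-1}=-s|\Delta|^{-2}$. By stability, $\Delta$ has no zero with $\operatorname{Im}\omega\le0$.

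Suppose $J(\omega)=0$ with $\omega\neq0$. The function $\chi(t)=\sin\omega t$ satisfies $\chi(0)=0$ and $\chi'(1)=\beta\chi(1)$. Integration by parts gives
$$\omega^2\int_0^1|\chi|^2=\int_0^1|\chi'|^2-\beta|\chi(1)|^2>0 .$$
So the zeros of $J$ are real, and they are $0$ and $\pm\alpha_k$. At these zeros,
$$J'(0)\Delta(0)=s\beta(1-\beta),\qquad J'(\pm\alpha_k)\Delta(\pm\alpha_k)=(\mu_k-s)/p_k .$$
The second identity follows from $\Delta(\alpha)=\frac{\alpha}{\sin\alpha}(s-\alpha\sin\alpha)$ and $J'(\alpha)=\frac{\sin\alpha}\alpha(\beta-\beta^2-\alpha^2)$. Also $\alpha_k^2+\beta^2=\alpha_k^2/\sin^2\alpha_k>1$, so $0<p_k<1/(1-\beta)$ and the zeros are simple.

Integrate $(J\Delta)^{-1}$ around the rectangle with vertices $\pm M\pi$ and $\pm M\pi-\mathrm iM\pi$, for a large integer $M$, indenting below the real zeros. On the three sides off the real axis, $|\cos\omega|\ge1$ and $|\tan\omega|\le2$. There $|J|\ge|\omega|-2$ and $|\Delta|\ge|\omega|^2-s(1+|\omega|)$, so these sides contribute $O(M^{-2})$.

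The principal value of the real integral therefore tends to $-\pi\mathrm i$ times the sum of the residues. Taking imaginary parts gives (2).

The numbers $|\mu_k|=\alpha_k^2/\sqrt{\alpha_k^2+\beta^2}$ increase, $\mu_k$ has sign $(-1)^k$, and $p_k$ decreases. Hence $\sum_kp_k/\mu_k>0$. In
$$F(s)=\frac\nu{s^2}+\frac1s\sum_k\frac{p_k}{\mu_k}+\sum_k\frac{p_k}{\mu_k(\mu_k-s)},$$
the first two terms and every term of the last sum are positive and convex on $(0,\vartheta)$. This proves both inequalities. Also $F\to\infty$ at both endpoints.

Finally, let $s\le\vartheta/2$. The even terms of (2) are nonincreasing there. An odd term has derivative
$$\frac{p_k(|\mu_k|+2s)}{s^2(|\mu_k|+s)^2}\le\frac{p_k}{s^3}.$$
Since $\sum_{k\ge1}p_k\le\sum_{k\ge1}(k^2\pi^2-1)^{-1}<1$ and $\nu\ge2$, we get $F'(s)<0$. Thus $s^*>\vartheta/2$. ∎

### Proof of Lemma 2

By (2), $F$ is jointly continuous in $(s,\beta)$. Strict convexity then gives continuity of $s^*$ and $A$. Lemma 1 gives $A\ge2\nu/\vartheta^2=B/2$, and $B\ge8/\vartheta^2>3$.

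It follows that, for either objective, any $\beta$ with $B(\beta)>2A(1/2)$ does no better than $\beta=1/2$. Since $B\to\infty$ at $0$ and at $1$, the remaining values of $\beta$ lie in a compact interval $I$. Thus $\Psi$ is a minimum of affine functions with slopes in $(3,2A(1/2)]$. ∎

### A stiffness bound

For $1\le j_0\le n-N$, define the *ramp* $u\in\mathbb R^n$ by $u_j=\min\{1,\max\{0,(j-j_0)/N\}\}$.

**Lemma 4.** *Consider a design of range at most $r$, and put $\Lambda=\frac{\vartheta r^2}4(1+2r/N)$. There are numbers $b_i$ such that $\Lambda^{-1}u^TLx=\sum_ib_i(Dx)_i$ for all $x$, and*
$$0\le b_i\le4/N,\qquad\sum_ib_i\le1 .$$
*Moreover $\|Lu\|^2\le\vartheta\Lambda/N$.*

*Proof.* The identity holds with $b_i=\Lambda^{-1}\sum_{j\le i<l}k_{jl}(u_l-u_j)\ge0$. In this sum there are at most $r$ values of $j$, each has $L_{jj}\le\vartheta$, and $u_l-u_j\le r/N$. Hence $b_i\le\vartheta r^2/(N\Lambda)\le4/N$.

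Let $\mathcal E'$ be the set of links $j<l$ with $u_j\ne u_l$. Their endpoints lie in an interval of at most $N+2r$ vertices. Put $z_j=e^{\mathrm i\pi j/r}$ on that interval and $z_j=0$ elsewhere. Since $\sin(\pi t/2)\ge t$ on $[0,1]$,
$$\frac4{r^2}\sum_{\mathcal E'}k_{jl}(l-j)^2\le\sum_{\mathcal E'}k_{jl}|z_l-z_j|^2\le z^*Lz\le\vartheta(N+2r).$$
Therefore
$$\Lambda\sum_ib_i=\sum_{\mathcal E'}k_{jl}(u_l-u_j)(l-j)\le\frac1N\sum_{\mathcal E'}k_{jl}(l-j)^2\le\Lambda .$$
Finally, $\|Lu\|^2\le\vartheta\,u^TLu=\vartheta\Lambda\sum_ib_i(Du)_i\le\vartheta\Lambda/N$. ∎

Since $F\ge A/2$ and $DP=D$, we can realize $y$ as a sum of independent vectors:
$$y=X+Y,\qquad X\sim\mathcal N\big(0,\tfrac A2DD^T\big),\qquad Y=D\zeta,\qquad\zeta\sim\mathcal N\big(0,F(L)-\tfrac A2P\big).\tag{8}$$
Each $X_i$ has variance $A$. By Lemma 1, $\operatorname{Cov}(L\zeta)\succeq\nu P-\frac A2L^2$.

Take $K$ ramps of length $N$ as the columns of a matrix $U$, and set $Z=\Lambda^{-1}U^TL\zeta$. By Lemma 4, each $Z_k$ has the form $\sum_ib_iY_i$. We bound $\|U^TL^2U\|$ by its trace and use $\nu=B\vartheta^2/4$ to obtain
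$$\operatorname{Cov}Z\ \succeq\ \frac{4B\rho}{(1+2r/N)^2}\cdot\frac{U^TPU}n-\frac{2AK}{r^2N}I_K.\tag{9}$$

### Proof of Theorem 1

Take $K=1$ and $j_0=\lfloor(n-N+1)/2\rfloor$. The ramp has $j_0$ entries equal to $0$ and $j_1=n-N+1-j_0$ entries equal to $1$. Hence
$$u^TPu\ge\frac{j_0j_1}{j_0+j_1}\ge\frac{n-N}4 .$$
Since $b_i\ge0$ and $\sum_i b_i\le1$, we have $\operatorname{Var}Z\le\max_i\operatorname{Var}Y_i=\max_i\sigma_i^2-A$. Now (9) gives (3).

For (4), take $N=\lceil\sqrt{nr}\,\rceil$. Then (3) is at least $(1-e_1)\Psi((1-e_2)\rho)$, where $0\le e_2\le\min\{1,C\sqrt{r/n}\}$ and
$$e_1=\frac2{r^2N}\le2\min\{1,\rho\}\sqrt{r/n}\le 1 .$$
Lemma 2 shows that $\Psi$ is Lipschitz and $\Psi(\rho)\le C(1+\rho)$. This yields (4). ∎

### Proof of Theorem 2

Lemma 1 gives $F(s)-A/2\ge3\nu\vartheta^{-4}(s-s^*)^2$. As $D\mathbf 1=0$,
$$\sum_i(\sigma_i^2-A)\ge\frac{3\nu}{\vartheta^4}\,\|D(L-s^*I_n)\|_{\mathrm F}^2 .$$
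A column $x$ of $L-s^*I_n$ has sum $-s^*$ and at most $m+1<n$ nonzero entries. Some entry therefore has modulus at least $s^*/(m+1)$, and a zero entry lies within $m+1$ positions of it. By Cauchy–Schwarz, $\|Dx\|^2\ge(s^*)^2/(m+1)^3$. Sum over the $n$ columns and use $s^*>\vartheta/2$ and $B=4\nu/\vartheta^2$. ∎

### Proof of Theorem 3

Choose $\eta$ as in Section VI, with $(1-5\eta)^{-2}\le1+\delta$. Constants $C$ below depend only on $\eta$.

For $\beta\in I$, the numbers $\vartheta$ and $\nu$ are bounded above and away from zero, and $\sum_k p_k$ is bounded. Also $|\mu_k-s|\ge\eta\vartheta$ for $0<s\le\bar s$. So (2) gives
$$F(s)\le\nu/s^2+C/s\qquad(0<s\le\bar s),\tag{10}$$
and $F''$ is bounded on $[s_0,\bar s]$ for each fixed $s_0>0$, uniformly in $\beta\in I$.

We may assume $r^2\le nm$. Otherwise $m<n$, and $r'=\lfloor\sqrt{nm}\rfloor$ satisfies $r'\ge m$ and $n/r'^4\le16/m^3$. By (7), the second term of (6) for the range $r'$ can then be absorbed into $E$.

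The parameters satisfy
$$w\le\ell\le R,\qquad R\ge(1-\eta)r,\qquad w\ge\min(m,r)/C,\qquad R^2\le Cnw .$$

*Step 1: the graph.* Put $\chi=(1-2\eta)\cos R\theta+\eta\cos\ell\theta+\eta\cos\theta$. Then
$$\lambda=s^*-\Big(s^*-\frac{\bar s}2\Big)\phi-\frac{\bar s}2\,\phi\chi,\qquad\phi(\theta)=\sum_{|j|<w}\frac{w-|j|}{w^2}e^{\mathrm ij\theta}.$$
By Lemma 1, $s^*>\bar s/2$, so the nonconstant Fourier coefficients of $\lambda$ are nonpositive. Since $\lambda(0)=0$, we have $\lambda=\sum_{j\ge1}k_j(2-2\cos j\theta)$ with $k_j\ge0$.

A nonzero $k_j$ requires $j\le w$, or $|j-\ell|<w$, or $|j-R|<w$. There are at most $5w-2$ such $j$, and all are at most $r$.

Extend $x\in\mathbb R^n$ to $\mathbb Z$ by $x_{1-i}=x_i=x_{i+2n}$, and set
$$(Lx)_i=\sum_jk_j(2x_i-x_{i+j}-x_{i-j}).$$
Let $\Theta=\{\pi/n,\dots,(n-1)\pi/n\}$. The constant vector and the cosine vectors $q_\theta(i)=\sqrt{2/n}\cos(\theta(i-\frac12))$, $\theta\in\Theta$, form an orthogonal basis [15]. They are eigenvectors of $L$, with eigenvalues $0$ and $\lambda(\theta)$.

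Thus $L$ is symmetric, with zero row sums and nonpositive off-diagonal entries. Reflection does not increase distances, so the range is at most $r$. The degree is at most $10w-4\le m$. By (5), $0<\lambda(\theta)\le\bar s<\vartheta$ on $\Theta$, so the graph is connected and the platoon is stable.

*Step 2: reduction to a scalar bound.* Put
$$\kappa=(1-2\eta)\bar sR^2/4\ \ge\ (1-5\eta)\vartheta r^2/4 .$$
We will find $H\ge0$ such that
$$F(\lambda(\theta))\le\frac A2+\frac{\nu}{\kappa^2\theta^4}+H(\theta),\qquad\frac1n\sum_{\theta\in\Theta}\theta^2H(\theta)\le\frac C{w^3}.\tag{11}$$
This suffices. The vectors $Dq_\theta$ are orthogonal eigenvectors of $DD^T$, and both the eigenvalue and the squared norm equal $4\sin^2(\theta/2)\le\theta^2$. Hence
$$\sum_\theta\theta^{-4}(Dq_\theta)(Dq_\theta)^T\preceq(DD^T)^{-1}.$$
Also $\nu/\kappa^2\le(1+\delta)4B/r^4$ and $(Dq_\theta)_i^2\le2\theta^2/n$. So (6) holds with $E=\sum_\theta H(\theta)(Dq_\theta)(Dq_\theta)^T$.

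*Step 3: a lower bound on $\lambda$.* For $0<\theta<\pi$, define
$$G(\theta)=\max\big\{\min(1,w\theta),\ |\sin(\ell\theta/2)|,\ |\sin(R\theta/2)|\big\}.$$
We claim that
$$\lambda(\theta)\ge G(\theta)^2/C.\tag{12}$$
Since $s^*,\bar s\ge\vartheta/2$, we have $\lambda\ge\frac\vartheta2\max(1-\phi,\Gamma)$. This proves (12) if $w=1$.

For $w\ge2$ it remains to show that $1-\phi\ge\min(1,w\theta)^2/C$. If $\theta\ge2\pi/w$, then $\phi\le\pi^2/(w\theta)^2\le1/4$. Otherwise, keep the terms $j\le w/2$ in
$$1-\phi=\frac4{w^2}\sum_{j=1}^{w-1}(w-j)\sin^2\frac{j\theta}2$$
and use $\sin(j\theta/2)\ge j\theta/\pi$.

*Step 4: low frequencies, $\theta\le\pi/R$.* By (5), $\lambda\ge\min(s^*,\bar s\Gamma)$. Since $\sin^{-2}t\le t^{-2}+1$ on $(0,\pi/2]$, this gives $1/\lambda\le1/(\kappa\theta^2)+C$. By (10), we may take $H=C/(R\theta)^2$. There are at most $n/R$ such frequencies, so their contribution to (11) is at most $C/R^3\le C/w^3$.

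*Step 5: high frequencies, $\theta>\max(\pi/R,1/w)$.* Here $G=1$, so $\lambda\in[1/C,\bar s]$. Since $F'(s^*)=0$,
$$F(\lambda)-A/2\le C(\lambda-s^*)^2\le C\phi^2\le C(w\theta)^{-4}.$$
Take the last expression as $H$. As $\frac1n\sum_{\theta>1/w}\theta^{-2}\le w^2/n+w/\pi\le2w$, the contribution is at most $C/w^3$.

*Step 6: intermediate frequencies, $\pi/R<\theta\le1/w$.* By (10) and (12), we may take $H=C/G^4$. Put $q=\sqrt{R/w}\ge1$, so that $\ell/w\le2q$ and $R/\ell\le q$.

First, $G(\theta)>1/q$ in this range. If $\ell\theta>\pi$, then $G\ge w\theta>\pi/(2q)$. If $\ell\theta\le\pi$, then $G\ge\ell\theta/\pi>\ell/R\ge1/q$.

Next, for $1/q<t\le1$, we count the frequencies in this range with $G\le t$.

- They lie in $[0,t/w]$ and within $\pi t/\ell$ of $(2\pi/\ell)\mathbb Z$. They are thus covered by $C(1+\ell t/w)$ intervals of length $2\pi t/\ell$.
- They also lie within $\pi t/R$ of $(2\pi/R)\mathbb Z$. Each preceding interval meets at most $C(1+Rt/\ell)$ of these shorter intervals.
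- Each shorter interval contains at most $1+2nt/R$ points of $\Theta$.

Since $qt>1$ and $R/n\le C/q^2\le Ct$, the count is at most $C(qt)^2nt/R=Cnt^3/w$.

On the set $t/2<G\le t$ we have $\theta^2H\le C/(w^2t^2)$. Summing over $t=1,\frac12,\frac14,\dots$ bounds the contribution by $Cw^{-3}\sum t\le Cw^{-3}$. This proves (11). ∎

### Proof of Theorem 4

Apply Theorem 3 at a minimizer of $A+\rho B$ in $I$. By (7) and the boundedness of $B$ on $I$, after renaming $\delta$,
$$V\le\Psi(\rho)+\delta\rho+C_\delta(m^{-3}+r^{-3}).\tag{13}$$
Since $r^{-3}=\rho r/n$, part (b) follows from (13) and (4). The upper bound in (a) follows from (13) with $\delta=1$ and Lemma 2.

For the lower bound in (a), Theorem 2 gives $V-\Psi(0)\ge m^{-3}/C$. By (4) and Lemma 2, there is an absolute constant $K_0$ such that $V-\Psi(0)\ge\rho$ whenever $n\ge K_0r$. If $n<K_0r$, then $\rho<K_0^4n^{-3}\le K_0^4m^{-3}$, and the first bound suffices. ∎

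### Proof of Lemma 3

Write $y'=y+e$ in law, with $e$ an independent centered Gaussian vector. By Ehrhard's inequality, the finite function $\psi(x)=\Phi^{-1}(\mathbb P(\max_i(y_i+x_i)\le t))$ is concave. Let $p$ be a supergradient of $\psi$ at $0$. Then
$$\mathbb P(\max_iy_i'\le t)=\mathbb E\,\Phi(\psi(e))\le\mathbb E\,\Phi(\psi(0)+p^Te)=\Phi\Big(\frac{\psi(0)}{\sqrt{1+\operatorname{Var}(p^Te)}}\Big).$$
If the left side exceeds $1/2$, then $\psi(0)>0$, and the right side is at most $\Phi(\psi(0))$. ∎

### Proof of Theorem 5

It suffices to argue along an arbitrary sequence with $n,m\to\infty$. For a given $\beta$, put
$$T_1=\sqrt{2A\log n},\qquad T_2=\sqrt{2B\rho\log(1/\varepsilon)},\qquad T=T_1+T_2 .$$

*Upper bound.* Take $\beta\in I$ minimizing $T$, and the design of Theorem 3. By (6), (7) and Lemma 3, $Q_\varepsilon(y)\le Q_\varepsilon(y')$, where
$$y_i'=X_i+2\sqrt{(1+\delta)B\rho}\;W_{i/n}+e_i .$$
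The three summands are independent, $X$ is as in (8), and $e\sim\mathcal N(0,E)$.

The bridge term exceeds $(1+\delta)T_2$ somewhere with probability at most $\varepsilon^{1+\delta}<\varepsilon$. By the union bound, with probability $1-o(1)$,
$$\max_iX_i\le T_1,\qquad\max_ie_i\le\sqrt{2C_\delta(m^{-3}+r^{-3})\log n}.$$
The last quantity is $o(T)$. Indeed, $m\to\infty$, and either $r\ge\log n$ or $\rho\ge n/\log^4n$. Hence $Q_\varepsilon(y)\le(1+\delta+o(1))T$.

*Lower bound.* Take any sequence of designs of range at most $r$, and fix $\delta\in(0,1/4)$. We show that eventually $Q_\varepsilon(y)\ge(1-3\delta)T$.

In (8), the variables $X_i$ whose indices have the same parity are independent. For every index set $\mathcal J$, therefore,
$$\mathbb P\Big(\max_{i\in\mathcal J}X_i\le(1-\delta)T_1\Big)\le\Phi\big((1-\delta)\sqrt{2\log n}\big)^{|\mathcal J|/2}.\tag{14}$$
The right side tends to zero if $|\mathcal J|$ is at least a fixed fraction of $n$.

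If $T_2\le2\delta T$, then Lemma 3 and (14) give $Q_\varepsilon(y)\ge Q_\varepsilon(X)\ge(1-\delta)T_1\ge(1-3\delta)T$ for large $n$.

Now suppose $T_2>2\delta T$ along a subsequence. Then $A=o(B\rho)$. Since $A\ge B/2$, it follows that $\rho\to\infty$, and hence $r/n\to0$.

Put $x_0=(1-\delta)\sqrt{\frac12\log(1/\varepsilon)}$. As $e^{-2x_0^2}>\varepsilon$, we can choose $\varepsilon'$ with $\varepsilon<\varepsilon'<\min\{1/2,e^{-2x_0^2}\}$. Let $\overline W_k$ be the average of $W$ over $[(k-1)/K,k/K]$. By continuity of $W$, we can fix $K$ so that $\mathbb P(\max_k\overline W_k>x_0)>\varepsilon'$.

Apply (9) with $N=\lfloor(n-1)/K\rfloor$ and the ramps $j_0=1+(k-1)N$, for $k=1,\dots,K$. After rescaling, these converge to continuous ramps $U_k$ on $[0,1]$. Thus
$$\frac1n(U^TPU)_{kl}\ \longrightarrow\ \int U_kU_l-\int U_k\int U_l=\operatorname{Cov}(\overline W_k,\overline W_l),$$
where we used $\int U_k\,dW=-\overline W_k$. The limit is positive definite, because $1,U_1,\dots,U_K$ are linearly independent.

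Since $r/N\to0$ and $A=o(B\rho)$, inequality (9) eventually gives $\operatorname{Cov}Z\succeq4(1-\delta)^2B\rho\operatorname{Cov}\overline W$. Put $z=(1-2\delta)T_2$, so that $\delta T<z\le2(1-\delta)\sqrt{B\rho}\,x_0$. Lemma 3 yields
$$\mathbb P(\max_kZ_k>z)>\varepsilon' .$$

Condition on a value of $\zeta$ for which some $Z_k=\sum_ib_iY_i$ exceeds $z$. The vector $X$ is independent of $\zeta$. There are two cases.

1. Some $Y_i$ exceeds $2T$. Then $y_i>T$ unless $X_i<-T_1$, which has probability at most $1/n$.

2. All $Y_i$ are at most $2T$. Let $\mathcal J=\{i:Y_i>z-\delta T\}$. By Lemma 4,
$$z<Z_k\le(z-\delta T)+2T\cdot4|\mathcal J|/N ,$$
so $|\mathcal J|>\delta N/8$. By (14), with conditional probability $1-o(1)$, uniformly in $\zeta$,
$$\max_iy_i>z-\delta T+(1-\delta)T_1\ge(1-3\delta)T .$$

Therefore $\mathbb P(\max_iy_i>(1-3\delta)T)\ge\varepsilon'(1-o(1))>\varepsilon$ for large $n$. Finally, $T$ is at least its minimum over $\beta$, and $\delta$ is arbitrary. ∎

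## References

[1] C. Somarakis, Y. Ghaedsharaf and N. Motee, "Risk of collision and detachment in vehicle platooning: Time-delay-induced limitations and trade-offs," *IEEE Trans. Autom. Control*, 65(8), 2020. Statement numbers refer to the extended version, arXiv:1812.04548.

[2] W. Yu, G. Chen and M. Cao, "Some necessary and sufficient conditions for second-order consensus in multi-agent dynamical systems," *Automatica*, 46(6), 2010.

[3] G. Liu, C. Somarakis and N. Motee, "Risk of cascading collisions in network of vehicles with delayed communication," arXiv:2312.17147.

[4] V. Pandey and N. Motee, "Entropic value-at-risk for inter-vehicle collision in platoons: Network- and delay-induced bounds on risk due to extreme events," arXiv:2605.08015.

[5] B. Bamieh, M. R. Jovanović, P. Mitra and S. Patterson, "Coherence in large-scale networks: Dimension-dependent limitations of local feedback," *IEEE Trans. Autom. Control*, 57(9), 2012.

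[6] E. Tegling, P. Mitra, H. Sandberg and B. Bamieh, "On fundamental limitations of dynamic feedback control in regular large-scale networks," arXiv:1710.02880.

[7] F. Lin, M. Fardad and M. R. Jovanović, "Optimal control of vehicular formations with nearest neighbor interactions," arXiv:1112.4113.

[8] M. Pirani, E. Hashemi, J. W. Simpson-Porco, B. Fidan and A. Khajepour, "A graph theoretic approach to the robustness of k-nearest neighbor vehicle platoons," arXiv:1607.01821.

[9] C. Wu, M. Zhang and D. V. Dimarogonas, "On disturbance propagation in vehicular platoons with different communication ranges," arXiv:2212.07927.

[10] E. Tegling and H. Sandberg, "Noise-induced limitations to the scalability of distributed integral control," arXiv:1802.03187.

[11] E. Tegling, B. Bamieh and H. Sandberg, "Scale fragilities in localized consensus dynamics," arXiv:2203.11708.

[12] L. Ballotta, M. R. Jovanović and L. Schenato, "Optimal network topology of multi-agent systems subject to computation and communication latency," arXiv:2101.10394.

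[13] K. Walton and J. E. Marshall, "Closed form solution for time delay systems' cost functionals," *Int. J. Control*, 39, 1984.

[14] A. Ehrhard, "Symétrisation dans l'espace de Gauss," *Math. Scand.*, 53, 1983.

[15] G. Strang, "The discrete cosine transform," *SIAM Review*, 41(1), 1999.
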